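# Profiling out the subset: A short proof of the bias in maximum likelihood estimation of unstructured altered subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to select altered genes is to maximize the sum of their scores divided by the square root of their number. Reyna, Chitra, Elyanow and Raphael identified this rule as a maximum likelihood estimator (MLE). They showed that, for independent standard normal scores and no constraint on the selected set, it selects a fixed fraction $c$ of the scores asymptotically, with $0<c<0.35$. We give a short, self-contained proof of this theorem. Maximizing the likelihood over the subset first leaves an average of functions of one variable, and a single variance bound controls this average on the whole half-line. The proof identifies $c\approx0.27$ and gives failure probability $O(1/n)$ at any fixed accuracy. It also shows that the biases of the estimated proportion and mean converge when the altered mean and altered proportion are held fixed. Both biases are eventually positive if the mean is at most $1$ and the proportion is at most $0.15$.

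## 1 Introduction

Many analyses of high-throughput data assign a score to each gene and then search for a set of genes whose scores are jointly high. The jActiveModules algorithm [5] carries out this search over connected subgraphs of an interaction network, and it is known to return very large subgraphs [8]. Reyna et al. [10] traced this behavior to the statistical model behind the search. They proved three theorems: the search computes an MLE; over unconstrained subsets, this MLE selects a constant fraction of pure noise; and its bias does not depend on the number $n$ of scores when $n$ is large. We regard the second as their main theorem, and we prove all three. The closest later work is by Chitra et al. [2], who give a formula for the limiting size bias and address a conjecture of [10] on its persistence.

The direct approach to these results starts from the fact that the optimal set consists of the scores above a threshold [7]. As a function of the threshold, the objective is a discontinuous ratio of two random sums, and its denominator degenerates in the upper tail. One must then control both sums uniformly, exclude very small sets separately, and convert the optimal threshold back into a count.

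In this paper, we avoid these steps by never forming the ratio. We fix the altered mean at $2t$ and maximize the likelihood over the subset. What remains is

$$L_n(t)=\frac tn\sum_{i=1}^n (X_i-t)_+,\qquad t\ge0.$$

This function is a continuous average of independent terms, so the variance of its derivative bounds its uniform error. At its maximizer $\hat t$, the selected fraction is exactly $L_n(\hat t)/\hat t^{\,2}$. The proof needs no order statistics, union bound over subsets, truncation or empirical process theorem.

Several ingredients have earlier sources. Fixing the effect size to make the likelihood additive is a computational device from subset scanning [11, 4]. The MLE is a two-means clustering with one center fixed at zero, and studying clusterings through their centers is familiar from Pollard [9]. Passing from uniform convergence to convergence of maximizers is standard [12, Section 5.2]. Integrating a pointwise variance bound is a standard way to estimate empirical transport distances [1]. The constant $c$ is that of the "27 percent rule" of Kelley [6]; see also Cox [3]. Our contribution is to combine these ideas into a short proof, and no result from these works is assumed. We did not have access to the supplement of [10] or the appendix of [2], so our comparison is with the direct approach just described and is not a line-by-line comparison with those texts.

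## 2 Altered Subsets and Maximum Likelihood Estimation

### 2.1 The Model

We use the model of [10].

**Altered Subset Distribution (ASD).** *Let $\mathcal S$ be a family of subsets of $\{1,\dots,n\}$, let $A\in\mathcal S$, and let $\mu>0$. We write $\mathbf X\sim\mathrm{ASD}_{\mathcal S}(A,\mu)$ if $X_1,\dots,X_n$ are independent, with $X_i\sim N(\mu,1)$ for $i\in A$ and $X_i\sim N(0,1)$ for $i\notin A$.*

The model is *unstructured* if $\mathcal S$ is the power set $\mathcal P_n$. For nonempty $S$, let $\bar X_S$ be the mean of the scores in $S$. Define

$$\Gamma(S)=\sqrt{|S|}\,\bar X_S,\qquad \hat A=\operatorname*{argmax}_{\varnothing\ne S\in\mathcal S}\Gamma(S),\qquad \hat\mu=\bar X_{\hat A}.$$

The maximizer is almost surely unique. The biases of interest are $\mathrm{Bias}(|\hat A|/n)=(E|\hat A|-|A|)/n$ and $\mathrm{Bias}(\hat\mu)=E\hat\mu-\mu$.

Throughout, $Z$ is standard normal with density $\phi$ and tail $Q(t)=\Pr(Z>t)$, and $x_+=\max(x,0)$. In all limits, $n\to\infty$ with $\mu$ fixed.

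### 2.2 Size and Bias of the MLE

Our theorems are numbered as in [10]. The first holds for every family $\mathcal S$.

**Theorem 1.** *If $\Gamma(\hat A)>0$, then $(\hat A,\hat\mu)$ is the MLE of $(A,\mu)$.*

The condition is forced by the requirement $\mu>0$. In the unstructured model it fails with probability at most $2^{-n}$.

**Theorem 2.** *The equation $\phi(t)=2tQ(t)$ has a unique positive solution $t_0$, and $c=Q(t_0)$ satisfies $0<c<1/3$. Let $\mathbf X\sim\mathrm{ASD}_{\mathcal P_n}(A,\mu)$ with $A=\varnothing$, or more generally with $|A|=o(n)$. For each $\varepsilon>0$, with probability $1-O(1/n)$,*

$$\big||\hat A|/n-c\big|<\varepsilon\qquad\text{and}\qquad|\hat\mu-2t_0|<\varepsilon.$$

Numerically, $t_0\approx0.612$ and $c\approx0.270$. In [10] the conclusion is written $|\hat A|=cn$. Since $|\hat A|$ is an integer, this equality is necessarily asymptotic.

**Theorem 3.** *Fix $\alpha\in(0,1]$, and let $\mathbf X\sim\mathrm{ASD}_{\mathcal P_n}(A,\mu)$ with $|A|=\alpha n+o(\sqrt n)$, for example $|A|=\lfloor\alpha n\rfloor$. Then $\mathrm{Bias}(|\hat A|/n)$ and $\mathrm{Bias}(\hat\mu)$ converge to limits that depend only on $\alpha$ and $\mu$.*

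This is how we read the statement in [10] that the biases are independent of large $n$ when $|A|$ is of order $n$. The proportion must be held fixed, as it is in their Figure 2C, because even the sign of the size bias depends on it (Section S3).

The same argument gives explicit constants in an asymptotic form of the first conjecture of [10].

**Corollary 1.** *Let $\mathbf X\sim\mathrm{ASD}_{\mathcal P_n}(A,\mu)$ with $\mu\le1$ and $|A|\le0.15n$. There is $\eta>0$ such that, with probability tending to $1$, both $|\hat A|/n\ge|A|/n+\eta$ and $\hat\mu\ge\mu+\eta$. Both biases are at least $\eta$ for all large $n$.*

Section 3 proves Theorems 1 and 2. The remaining proofs are in the supplement below.

## 3 The Profile Likelihood

### 3.1 Reduction to One Variable

The log-likelihood ratio of the parameters $(S,2t)$ against pure noise is $2t\sum_{i\in S}(X_i-t)$. For nonempty $S$, completing the square gives

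$$4t\sum_{i\in S}(X_i-t)=\Gamma(S)^2-|S|(\bar X_S-2t)^2. \tag{1}$$

*Proof of Theorem 1.* Let $t>0$. If $S$ is empty or $\Gamma(S)\le0$, the left side of (1) is at most $0$. Otherwise the right side is at most $\Gamma(\hat A)^2$, with equality exactly when $S$ maximizes $\Gamma$ and $2t=\bar X_S$. ∎

From now on $\mathcal S=\mathcal P_n$. We perform the same two maximizations in the opposite order. Put $\hat t=\hat\mu_+/2$.

**Lemma 1.** *The point $\hat t$ maximizes $L_n$ on $[0,\infty)$, and $L_n(\hat t)=\hat t^{\,2}|\hat A|/n$.*

*Proof.* If no score is positive, then $L_n\equiv0$ and $\hat t=0$. Otherwise, Theorem 1 says that $(\hat A,\hat t)$ maximizes $\frac tn\sum_{i\in S}(X_i-t)$. For fixed $t$, the maximum over $S$ keeps the positive terms and equals $L_n(t)$. Hence $\hat t$ maximizes $L_n$, and $L_n(\hat t)=\hat t\,|\hat A|(\hat\mu-\hat t)/n=\hat t^{\,2}|\hat A|/n$. ∎

### 3.2 The Limit of the Profile Likelihood

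Let $D_n=L_n-EL_n$ and $v(s)=E[(Z+\mu)^2;\,Z+\mu>s]$. The function $\sqrt v$ is bounded and has Gaussian decay, so it is integrable on $[0,\infty)$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 2.** *For every interval $I\subseteq[0,\infty)$,*

$$\Big\|\sup_{a,b\in I}|D_n(b)-D_n(a)|\Big\|_2\le\frac1{\sqrt n}\int_I\sqrt{v(s)}\,ds.$$

*Proof.* We have $L_n(t)=\int_0^t g_n(s)\,ds$, where

$$g_n(s)=\frac1n\sum_{i=1}^n(X_i-2s)\mathbf 1\{X_i>s\}.$$

Since $|x-2s|\le x$ when $x>s\ge0$, independence gives $\operatorname{Var}g_n(s)\le v(s)/n$. The supremum is at most $\int_I|g_n-Eg_n|$, and Minkowski's integral inequality finishes the proof. ∎

Suppose now that $|A|/n\to\alpha\in[0,1]$. Put $\psi(t)=E(Z-t)_+=\phi(t)-tQ(t)$, so that $\psi'=-Q$. Define

$$L(t)=t\big[(1-\alpha)\psi(t)+\alpha\psi(t-\mu)\big],\qquad G(t)=(1-\alpha)Q(t)+\alpha Q(t-\mu).$$

The function $L$ is continuous, positive on $(0,\infty)$, and tends to $0$ at both ends. Its maximizers therefore form a nonempty compact set $T\subset(0,\infty)$. Since $L'(t)=L(t)/t-tG(t)$, we have

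$$L(t)/t^2=G(t)\qquad\text{for }t\in T. \tag{2}$$

**Proposition 1.** *Suppose $|A|/n\to\alpha$. For each $\varepsilon>0$, with probability $1-O(1/n)$, some $t\in T$ satisfies $|\hat\mu-2t|<\varepsilon$ and $\big||\hat A|/n-G(t)\big|<\varepsilon$.*

*Proof.* The mean $EL_n$ is $L$ with $|A|/n$ in place of $\alpha$, so

$$\sup_{t\ge0}|EL_n(t)-L(t)|=O\big(\big||A|/n-\alpha\big|\big). \tag{3}$$

Fix $\delta>0$ and note that $D_n(0)=0$. By (3), Lemma 2 with $I=[0,\infty)$, and Chebyshev's inequality, $\sup|L_n-L|\le\delta$ with probability $1-O(1/n)$.

On this event, $L_n(\hat t)=\max L_n$ is within $\delta$ of $\max L$, and so $L(\hat t)\ge\max L-2\delta$. Taking $\delta$ small therefore puts $\hat t$ as close as we wish to some $t\in T$. As $T$ is bounded away from $0$, for small enough $\delta$ the quantities $\hat\mu=2\hat t$ and $|\hat A|/n=L_n(\hat t)/\hat t^{\,2}$ are within $\varepsilon$ of $2t$ and $L(t)/t^2$. Now apply (2). ∎

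### 3.3 The Fraction Selected from Noise

Let $r(t)=\psi(t)/Q(t)=E[Z-t\mid Z>t]$. Given $Z>t$, the excess $Z-t$ has density proportional to $e^{-tu-u^2/2}$ on $u>0$. Differentiating its mean gives $r'(t)=-\operatorname{Var}(Z\mid Z>t)$, so $r$ is strictly decreasing on $\mathbb R$.

*Proof of Theorem 2.* Here $\alpha=0$, so $G=Q$ and

$$L'(t)=\phi(t)-2tQ(t)=Q(t)\,\big(r(t)-t\big).$$

The last factor is positive at $0$ and decreases strictly to $-\infty$. It thus has a unique zero $t_0>0$, and $T=\{t_0\}$. Proposition 1 gives both estimates, with $c=Q(t_0)>0$.

To bound $c$, note that $\phi(\frac12)=e^{-1/8}/\sqrt{2\pi}>(7/8)/2.6>\frac13$. Hence $Q(\frac12)<\frac12-\frac12\phi(\frac12)<\frac13$, and $L'(\frac12)=\phi(\frac12)-Q(\frac12)>0$. Therefore $t_0>\frac12$ and $c<Q(\frac12)<\frac13$. ∎

## 4 Discussion

The proof shows why the MLE selects so much noise. A score is selected when it exceeds half the fitted mean, and the fitted mean is the average of the selected scores. For standard normal scores, these two requirements balance at the threshold $t_0$, which about 27% of the scores exceed. The limit is the same for any altered set of size $o(n)$ with fixed mean.

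Theorems 2 and 3 concern the unstructured family, as they do in [10]. For connected subgraphs, the maximum over $S$ at fixed $t$ is a maximum weight connected subgraph problem and is no longer a sum of independent terms. It would be interesting to find networks on which this maximum still has a computable limit.

## Supplement

Let $B_n$ be the event that the conclusion of Proposition 1 fails for a given $\varepsilon$. Since $\hat\mu$ is an average of scores, $\hat\mu^4\le\sum_iX_i^4$. The Cauchy–Schwarz inequality then gives

$$E\big[|\hat\mu|;B_n\big]\le(E\hat\mu^4)^{1/4}\Pr(B_n)^{1/2}=O(n^{-1/4}). \tag{4}$$

Also $|\hat A|/n\le1$, so $B_n$ contributes $o(1)$ to both biases.

### S1 Proof of Theorem 3

The function $L$ is real analytic and nonconstant, so the compact set $T$ is finite, say $T=\{t_1,\dots,t_k\}$. Let $t_J$ be the point of $T$ nearest to $\hat t$. By Proposition 1 and (4), $\hat t-t_J\to0$ in probability and

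$$\mathrm{Bias}(|\hat A|/n)=E\,G(t_J)-\alpha+o(1),\qquad \mathrm{Bias}(\hat\mu)=2E\,t_J-\mu+o(1). \tag{5}$$

If $k=1$, the proof is complete, and it used only $|A|/n\to\alpha$. For $k>1$, it remains to show that the distribution of $J$ has a limit depending only on $\alpha$ and $\mu$.

Put $W_n=\sqrt n\,(L_n-L)$. By (3) and the hypothesis on $|A|$, we have $W_n=\sqrt nD_n+o(1)$ uniformly. Since $L_n(\hat t)\ge L_n(t_j)$ and $L(\hat t)\le L(t_j)$,

$$W_n(\hat t)\ge\max_jW_n(t_j).$$

Apply Lemma 2 to the $k$ intervals $[t_j-\delta,t_j+\delta]$ for small $\delta$. The oscillation of $W_n$ on each has mean at most $2\delta\sqrt{v(0)}+o(1)$. Since $\hat t-t_J\to0$ in probability and $\delta$ is arbitrary, $W_n(\hat t)-W_n(t_J)\to0$ in probability. Hence

$$\max_jW_n(t_j)-W_n(t_J)\to0\quad\text{in probability}. \tag{6}$$

Apply the central limit theorem separately to the scores inside and outside $A$. The vector $(W_n(t_j))_j$ converges in distribution to a centered Gaussian vector $(\xi_j)_j$ with covariance $(1-\alpha)\Sigma_0+\alpha\Sigma_\mu$, where $\Sigma_m$ is the covariance of $\big(t_j(Z+m-t_j)_+\big)_j$. For $j\ne l$, the function $x\mapsto t_j(x-t_j)_+-t_l(x-t_l)_+$ is continuous and nonconstant, so $\xi_j-\xi_l$ has positive variance.

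The gap between the two largest values $W_n(t_j)$ therefore converges in distribution to an almost surely positive variable. By (6), $J$ is the index of the largest value with probability tending to $1$. Thus $\Pr(J=j)\to p_j=\Pr(\xi_j=\max_l\xi_l)$, and (5) gives

$$\mathrm{Bias}(|\hat A|/n)\to\sum_jp_jG(t_j)-\alpha,\qquad \mathrm{Bias}(\hat\mu)\to2\sum_jp_jt_j-\mu.$$

The quantities $t_j$, $p_j$ and $G$ depend only on $\alpha$ and $\mu$. ∎

### S2 Proof of Corollary 1

It suffices to work along subsequences on which $|A|/n$ converges to some $\alpha$. We have

$$L'(t)=(1-\alpha)Q(t)\big(r(t)-t\big)+\alpha Q(t-\mu)\big(r(t-\mu)-t\big).$$

For $0\le t<t_0$, we have $r(t-\mu)>r(t)>t$, so $L'(t)>0$. Hence

$$T\subset[t_0,\infty)\quad\text{for every }\alpha\text{ and }\mu. \tag{7}$$

For $t\ge1\ge\mu$, we have $r(t)<r(t-\mu)\le r(0)=\sqrt{2/\pi}<t$, so $L'(t)<0$. Thus every $t\in T$ lies in $[t_0,1)$, and satisfies

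$$2t\ge2t_0>1\ge\mu,\qquad G(t)\ge Q(1)=0.158\ldots>0.15.$$

Take $\eta=\frac12\min\{2t_0-1,\;Q(1)-0.15\}$. Proposition 1 with $\varepsilon=\eta/2$ shows that, outside $B_n$, both estimators exceed their targets by at least $3\eta/2$. Together with (4), this proves both claims. ∎

### S3 The Sign of the Size Bias

Take $\mu=0.1$ and $\alpha=0.4$. By (7) and $t_0>\frac12$, every $t\in T$ satisfies

$$G(t)\le Q(t-\mu)<Q(0.4)<\tfrac12-0.4\,\phi(\tfrac12)<0.37.$$

The limiting size bias is therefore negative. For the same $\mu$ and $\alpha=0.1$, it is positive by Corollary 1. In particular, Theorem 2 in the arXiv version of [2], which asserts a positive limiting bias for all $\mu>0$ and $0<\alpha<0.5$, needs a further restriction on these parameters.
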